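\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,cite,indentfirst}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

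\begin{document}

\title{A Rigidity Theorem for Infinite Horizon Linear Quadratic Mean Field Games with Common Noise and Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which mean-field terms in the state equation of an infinite horizon linear quadratic (LQ) mean field game are compatible with solvability for all monotone cost weights. The state has dimension at least two, both volatilities may be controlled, and the coefficients of the state equation are functions of a common Markov chain. The individual and the averaged dynamics are assumed mean-square stable, and controllable in each regime. The weights are bounded processes adapted to the common information. We prove that if an equilibrium exists for all such weights and all square integrable data, then the mean state is absent from the drift and from the common volatility, and in both the coefficient of the mean control is the same multiple $k>-1$ of the coefficient of the individual control. If the intensity of the individual noise is also allowed to vary, this condition and one explicit inequality on the individual volatility are together necessary and sufficient for existence and uniqueness.
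\end{abstract}

\noindent{\bf Keywords:} linear quadratic mean field games, infinite horizon, common noise, Markovian switching, monotonicity, necessary and sufficient conditions

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N80, 49N10, 93E20, 60H10

\section{Introduction}

This work concerns the limits of the monotonicity method in mean field games. Since the papers of Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, unique equilibria have mostly been obtained in one of two ways. One assumes that the interaction is weak, or one assumes that the costs are monotone. The second way needs no smallness, but it usually requires that the population does not enter the state equation; see \cite{CD}. This excludes the models in which agents affect each other's dynamics, and it is natural to ask how much of the restriction is due to the proofs.

The question already arises for linear quadratic games. Bensoussan, Sung, Yam and Yung \cite{BSYY} allow the mean state in the drift on a finite horizon. They obtain unique solvability for a scalar state, and in higher dimension under a bound on the mean-field coefficients. Further sufficient conditions, with interaction through the controls, are given in \cite{BLY}. For a given cost there are exact tests in terms of a Riccati equation or a fundamental matrix \cite{HZ}, but they do not say which dynamics pass the test for every monotone cost. With common noise, the monotonicity results of \cite{ARY,Graber} typically remove the mean-field terms from the dynamics.

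Wei and Xu \cite{WX} found an exception. They consider an infinite horizon game with common noise and regime switching, and use a domination-monotonicity condition of the kind studied in \cite{TY}. Under their condition (S1), the mean state is absent from the dynamics, while the mean control enters the drift and both volatilities with coefficients
$$\bar B=kB,\qquad \bar D=kD,\qquad \bar N=kN,\qquad k\ges-1,$$
where $B,D,N$ are the coefficients of the agent's own control. The number $k$ need not be small. In \cite{WX} this structure appears as one special case to which a general theorem applies, and one might expect many other cases.

We show that, for the drift and the common volatility, there are no others. Suppose that the state has dimension at least two and that the coefficients depend only on the regime. Suppose also that the individual and the averaged dynamics are mean-square stable, and controllable in each regime. We let the cost weights range over the bounded monotone weights adapted to the common information, as in \cite{WX}, but without cross terms between state and control. The results are the following.
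\begin{itemize}
\item If an equilibrium exists for all weights and data, then the drift and the common volatility have the form required in (S1), with $k>-1$ depending on the regime. Any violation, however small, leaves some monotone game without an equilibrium.
\item The individual volatility is less constrained than (S1) suggests. The right condition is the nonnegativity of a biquadratic form. The two conditions together characterize existence and uniqueness for all weights and all intensities of the individual noise (Theorem \ref{main}). For additive individual noise, among other cases, the intensity need not be varied (Corollary \ref{cor}).
\item Uniqueness alone already determines the mean-field terms in the drift and the common volatility up to $d_0+2$ real numbers per regime, where $d_0$ is the dimension of the common noise (Theorem \ref{uniq}). Existence on the infinite horizon then removes all of them except $k$.
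\end{itemize}
To our knowledge, no classification of this kind was available for multidimensional states.

The main work is the necessity. We construct a solution of the Hamiltonian system first and read off the weights afterwards, in the spirit of inverse optimal control \cite{Kalman} and of the sign characterization of $P$-matrices \cite{FP}. The weights have to be bounded, so the construction must succeed along almost every noise path. This turns the search for a counterexample into a stochastic target problem. We study it by a local barrier argument of the kind used by Soner and Touzi \cite{ST}, and by the invariance theorem of Bony and Brezis \cite{Bony,Redheffer}. The passage from stochastic to deterministic invariance is classical; see \cite{BQRT}.

Section 2 formulates the game and reduces it to an operator equation. Section 3 states the main results and proves sufficiency. Section 4 derives the consequences of uniqueness. Section 5 treats the effect of the infinite horizon and completes the proof.

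\section{Preliminaries}

We use the setting of \cite{WX}, with initial time $0$. The probability space is the completed product of two spaces $\Omega^0$ and $\Omega^1$. The first carries a $d_0$-dimensional Brownian motion $W^0$, $d_0\ges1$, and an independent Markov chain $\alpha$ on a finite set $\mathbf M$, with generator $(a_{\imath\jmath})$ and initial regime $\alpha_0=\iota$. The second carries a $d$-dimensional Brownian motion $W$. Let $\F^0$ and $\F$ be the augmented filtrations of $(W^0,\alpha)$ and $(W^0,\alpha,W)$. For $\kappa\in\R$, let $L^{2,\kappa}_\F$ and $L^{2,\kappa}_{\F^0}$ be the spaces of progressively measurable processes with $\|\varphi\|^2=\E\int_0^\infty e^{\kappa s}|\varphi_s|^2\dd s<\infty$. The orthogonal projection of the first onto the second is $(\E^0\varphi)_s=\E[\varphi_s\,|\,\mathcal F^0_s]$. We call $\varphi$ {\it centered} if $\E^0\varphi=0$. The index $l$ runs from $1$ to $d$, and $j$ from $1$ to $d_0$. For a coefficient $\Xi$ and its mean-field companion $\bar\Xi$, we write $\wt\Xi=\Xi+\bar\Xi$.

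Given $(\BX,\Bu)\in L^{2,\kappa}_{\F^0}$, the state $X$ in $\R^n$ with control $u$ in $\R^m$ solves
\begin{equation}\label{state}
\begin{aligned}
\dd X={}&(AX+\bar A\BX+Bu+\bar B\Bu+b^\circ)\dd s\\
&+\sum\nolimits_l\big[\lambda_s(C_lX+\bar C_l\BX+D_lu+\bar D_l\Bu)+\sigma_l^\circ\big]\dd W^l\\
&+\sum\nolimits_j(M_jX+\bar M_j\BX+N_ju+\bar N_j\Bu+\gamma_j^\circ)\dd W^{0,j},\qquad X_0=x_0,
\end{aligned}
\end{equation}
and the cost is
\begin{equation}\label{cost}
\frac12\E\int_0^\infty e^{\kappa s}\big[\ip{QX}{X}+\ip{Ru}{u}+2\ip{\bar Q\BX+q^\circ}{X}+2\ip{\bar R\Bu+r^\circ}{u}\big]\dd s.
\end{equation}
We separate the ingredients as follows.
\begin{itemize}
\item The {\it dynamics} are the matrices in \eqref{state}. They are deterministic functions of $\alpha_s$.
\item The {\it weights} $Q,\bar Q,R,\bar R$ are bounded symmetric $\F^0$-progressively measurable processes with $Q\ges0$, $\wt Q\ges0$, and $R,\wt R$ uniformly positive definite. This is condition (PD)$_G$ of \cite{WX} without cross terms. We call the weights {\it pure} if $Q=0$, $\bar Q\ges0$ and $\bar R\ges0$. Pure weights give costs that are monotone in both the Lasry--Lions and the displacement sense.
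\item The {\it intensity} $\lambda$ is an $\F^0$-progressively measurable process with values in $[0,1]$.
\item The {\it data} are $x_0\in\R^n$ and $b^\circ,\sigma^\circ,\gamma^\circ,q^\circ,r^\circ\in L^{2,\kappa}_\F$.
\end{itemize}

{\bf Problem (G).} Find $u\in L^{2,\kappa}_\F$ and $(\BX,\Bu)$ such that $u$ minimizes \eqref{cost} subject to \eqref{state}, and $\E^0X=\BX$, $\E^0u=\Bu$. Such a control $u$ is called an {\it equilibrium}.

\medskip
Our assumptions on the dynamics are the following.
\begin{description}
\item[(H1)] There are positive definite matrices $V(\imath),V'(\imath)$ such that, in every regime $\imath$,
$$\begin{aligned}
&\kappa V+A^\top V+VA+\sum\nolimits_lC_l^\top VC_l+\sum\nolimits_jM_j^\top VM_j+\sum\nolimits_\jmath a_{\imath\jmath}V(\jmath)<0,\\
&\kappa V'+\wt A^\top V'+V'\wt A+\sum\nolimits_j\wt M_j^\top V'\wt M_j+\sum\nolimits_\jmath a_{\imath\jmath}V'(\jmath)<0.
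\end{aligned}$$
\item[(H2)] $n\ges2$, and in every regime the pairs $(A,B)$ and $(\wt A,\wt B)$ are controllable in the sense of Kalman.
\end{description}
Condition (H1) is mean-square stability. It holds for any dynamics when $\kappa$ is sufficiently negative. Without cross terms, the dissipativity condition of \cite{WX} gives it with $V=V'=I$. We assume (H1) throughout.

Multiplying states, controls and data by $e^{\kappa s/2}$ replaces $\kappa$ by $0$ and $A$ by $A+\frac\kappa2I$. This affects none of our conditions, so in the proofs we take $\kappa=0$ and drop it from the notation. Consider a linear SDE with homogeneous part $(A,\lambda C,M)$, $(A,0,M)$ or $(\wt A,0,\wt M)$, and with inhomogeneous terms $\varphi$. It\^o's formula for the quadratic forms in (H1) and the BDG inequality give
\begin{equation}\label{apriori}
\E\sup_{s\ges0}|X_s|^2+\|X\|^2\les K\big(|X_0|^2+\|\varphi\|^2\big).
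\end{equation}
Here and below, $K$ denotes a constant that may change from line to line.

For $\Bu\in L^2_{\F^0}$, let $G\Bu$ be the solution of
$$\dd x=(Ax+B\Bu)\dd s+\sum\nolimits_j(M_jx+N_j\Bu)\dd W^{0,j},\qquad x_0=0,$$
and put $H\Bu=(C_lG\Bu+D_l\Bu)_l$. Define $\wt G,\wt H$ in the same way, with a tilde on every coefficient. For centered $v\in L^2_\F$ and $h=(h_l)_l\in L^2_{\F^0}$, let $\xi=\xi(v,h)$ be the centered process given by
\begin{equation}\label{xi}
\dd\xi=(A\xi+Bv)\dd s+\sum\nolimits_l\lambda(C_l\xi+D_lv+h_l)\dd W^l+\sum\nolimits_j(M_j\xi+N_jv)\dd W^{0,j},\quad\xi_0=0.
\end{equation}
Define a bounded self-adjoint operator $\cP\ges0$, and an operator $\cT$ on $L^2_{\F^0}$, by
\begin{equation}\label{T}
\ip{\cP h}{h}=\min_v\big\{\ip{Rv}{v}+\ip{Q\xi(v,h)}{\xi(v,h)}\big\},\qquad
\cT=\wt R+G^*\wt Q\wt G+H^*\cP\wt H.
\end{equation}
Note that $\cP=0$ when $Q=0$.

\begin{lemma}\label{operator}\sl
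Problem (G) has an equilibrium for all data if and only if $\cT$ is onto. It has at most one equilibrium for all data if and only if $\cT$ is injective.
\end{lemma}

\begin{proof}
Write $u=\Bu+v$ with $v$ centered, and take zero data. If we impose $\BX=\E^0X$, the solution of \eqref{state} is $\wt G\Bu+\xi(v,\wt H\Bu)$. If $(\BX,\Bu)$ is held fixed, a variation $u'=\Bu'+v'$ of the control changes the state by $G\Bu'+\xi(v',H\Bu')$. Define $\mathbb T$ on $L^2_\F$ by
$$\ip{\mathbb Tu}{u'}=\ip{\wt R\Bu}{\Bu'}+\ip{\wt Q\wt G\Bu}{G\Bu'}+\ip{Rv}{v'}+\ip{Q\xi(v,\wt H\Bu)}{\xi(v',H\Bu')}.$$
The cost is strictly convex in $u$. Hence, for general data, $u$ is an equilibrium if and only if $\mathbb Tu=\varphi$, where $\varphi$ is determined by the data. Every $\varphi$ occurs, through $r^\circ$. The block of $\mathbb T$ on centered processes is coercive, and its Schur complement is $\cT$.
\end{proof}

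The {\it frozen game} of the regime $\iota$ is the game without Markov chain, with the dynamics of this regime and with exponent $\kappa+a_{\iota\iota}$. It satisfies (H1), because $a_{\iota\jmath}\ges0$ for $\jmath\ne\iota$.

\begin{lemma}\label{freeze}\sl
Suppose that the operator $\cT$ of a frozen game is not injective (resp.\ not invertible) for some weights and intensity. Then the same is true of Problem (G) started in that regime. If the given weights are pure and $\lambda\equiv1$, the same holds for the new ones.
\end{lemma}

\begin{proof}
Let $\zeta$ be the first jump time of $\alpha$. Multiply $Q$ and $\bar Q$ by $\mathbf 1_{\{s<\zeta\}}$, and keep $R,\bar R,\lambda$. Since $\mathbb P(\zeta>s)=e^{a_{\iota\iota}s}$, the map $u\mapsto u\mathbf 1_{\{s<\zeta\}}$ is an isometry from the controls of the frozen game onto the controls that vanish after $\zeta$. Before $\zeta$ the states of the two games agree, and they do not depend on the later control. Thus $\mathbb T$ is the direct sum of the frozen operator and of the invertible operator $R+\bar R\E^0$ on controls that vanish before $\zeta$.
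\end{proof}

\section{Solvability for all weights---main results and sufficiency}

We introduce two conditions. Both are required in every regime, and $\theta=1+k$ may depend on the regime.
\begin{description}
\item[(R1)] There is $\theta>0$ such that, for all $j$,
$$\bar A=0,\qquad\bar M_j=0,\qquad\wt B=\theta B,\qquad\wt N_j=\theta N_j.$$
\item[(R2)] With the same $\theta$, for all $p,x\in\R^n$ and $u\in\R^m$,
$$\sum\nolimits_l\ip{p}{C_lx+\theta D_lu}\,\ip{p}{\wt C_lx+\wt D_lu}\ges0.$$
\end{description}

\begin{theorem}\label{main}\sl
Under {\bf(H1)} and {\bf(H2)}, the following are equivalent.

{\rm(i)} Problem (G) has exactly one equilibrium for all initial regimes, weights, intensities and data.

{\rm(ii)} Problem (G) has at least one equilibrium for all initial regimes, weights, intensities and data.

{\rm(iii)} Conditions {\bf(R1)} and {\bf(R2)} hold.

\noindent Moreover, if {\bf(R1)} fails, then for $\lambda\equiv1$ there are an initial regime, pure weights and data for which no equilibrium exists.
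\end{theorem}

In the two cases below, (R2) holds automatically. The first includes additive individual noise.

\begin{corollary}\label{cor}\sl
Assume {\bf(H1)}, {\bf(H2)}, and fix $\lambda\equiv1$. Suppose that $C=D=0$, or that $\bar C=D=\bar D=0$. Then an equilibrium exists for all initial regimes, weights and data if and only if {\bf(R1)} holds. In that case it is unique.
\end{corollary}

Uniqueness alone leads to a slightly larger class of dynamics.
\begin{description}
\item[(R1)$'$] In every regime there are $\theta>0$, $c_0\in\R$ and $c=(c_j)\in\R^{d_0}$ such that
$$\bar M_j=c_jI,\qquad\bar A=c_0I+\sum\nolimits_jc_j\wt M_j,\qquad\wt N_j=\theta N_j,\qquad\wt B=\theta\Big(B+\sum\nolimits_jc_jN_j\Big).$$
\end{description}

\begin{theorem}\label{uniq}\sl
Assume {\bf(H1)} and {\bf(H2)}, and take zero data. If the equilibrium is unique for $\lambda\equiv1$, all initial regimes and all pure weights, then {\bf(R1)$'$} holds. If it is unique for all initial regimes, weights and intensities, then {\bf(R2)} also holds, with the $\theta$ of {\bf(R1)$'$}.
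\end{theorem}

We first prove sufficiency, which does not use (H2). The next lemma takes the place of a stochastic Riccati equation.

\begin{lemma}\label{chaos}\sl
Let $h,h'\in L^2_{\F^0}$ satisfy $\sum_l\ip{p}{h_l}\ip{p}{h'_l}\ges0$ for all $p\in\R^n$, almost everywhere. Then $\ip{\cP h}{h'}\ges0$.
\end{lemma}

\begin{proof}
Regard $h^\pm=h\pm h'$ as $n\times d$ matrices. The hypothesis says that $h^-(h^-)^\top\les h^+(h^+)^\top$. Hence $h^-=h^+O$, where $O=(h^+)^\dagger h^-$ is an $\F^0$-progressively measurable $d\times d$ matrix of operator norm at most one. Here $\dagger$ denotes the pseudoinverse.

For fixed $(s,\omega^0)$, a centered process $\varphi$ has a Wiener--It\^o expansion with respect to $W$. Its kernels $\varphi_s(t_1,l_1;\dots;t_i,l_i)$, where $i\ges1$ and $t_1<\dots<t_i<s$, are $\mathcal F^0_s$-measurable. Let $\mathcal O\varphi$ be the process with kernels
$$\sum\nolimits_l(O_{t_1})_{l\,l_1}\,\varphi_s(t_1,l;t_2,l_2;\dots;t_i,l_i).$$
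Then $\mathcal O$ is a contraction, and it commutes with multiplication by $\F^0$-adapted matrices. It commutes with integration in $\mathrm ds$ and $\mathrm dW^0$, because these integrate the kernel over $[t_i,s]$ and $O_{t_1}$ is $\mathcal F^0_{t_1}$-measurable. On centered integrands it commutes with integration in $\mathrm dW^l$, which only appends a last variable to the kernel. Finally, it maps $\int\lambda h^+\dd W$ to $\int\lambda h^-\dd W$.

Applying $\mathcal O$ to \eqref{xi} therefore gives $\mathcal O\xi(v,h^+)=\xi(\mathcal Ov,h^-)$. By \eqref{T}, $\ip{\cP h^-}{h^-}\les\ip{\cP h^+}{h^+}$, which is the claim.
\end{proof}

\begin{proposition}\label{suff}\sl
Under {\bf(H1)}, {\bf(R1)} and {\bf(R2)}, the operator $\cT$ is invertible for all weights and intensities.
\end{proposition}

\begin{proof}
Let $\theta$ also denote multiplication by $\theta(\alpha_s)$. By (R1), $x:=\wt G\Bu=G\theta\Bu$, and so $H\theta\Bu=(C_lx+\theta D_l\Bu)_l$. By (R2) and Lemma \ref{chaos},
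$$\ip{\cT\Bu}{\theta\Bu}=\ip{\theta\wt R\Bu}{\Bu}+\ip{\wt Qx}{x}+\ip{\cP\wt H\Bu}{H\theta\Bu}\ges\delta\|\Bu\|^2$$
for some $\delta>0$. The Lax--Milgram theorem applies to $\theta\cT$.
\end{proof}

We shall also use the following elementary fact.

\begin{lemma}\label{linalg}\sl
Let $F\ne0$ and $F'$ be matrices of the same size with $\ip{p}{Fw}\ip{p}{F'w}\ges0$ for all $p,w$. Then $F'=\vartheta F$ for some $\vartheta\ges0$.
\end{lemma}

\begin{proof}
If $Fw\ne0$, then $F'w$ is a nonnegative multiple of $Fw$. Applying this to $w+tw_0$, with $Fw_0=0$ and $t\in\R$, gives $F'w_0=0$. Thus $F'=SF$, where every nonzero vector in the range of $F$ is an eigenvector of $S$. So $S$ is scalar on this range.
\end{proof}

\begin{remark}\sl
{\rm(i)} For $d=1$, Lemma \ref{linalg} shows that (R2) holds if and only if, in each regime, $(C,D)=0$ or $(\wt C,\wt D)=\vartheta(C,\theta D)$ with $\vartheta\ges0$. Condition (S1) of \cite{WX} with $k>-1$ is the case where $\vartheta=1$ and $\theta$ is constant. The value $k=-1$ is excluded by (H2). For $d=n^2$, every biquadratic form in $(p,x)$ can appear in (R2), so the condition does not reduce to a proportionality in general.

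{\rm(ii)} Let $C=D=0$. Under (R1), $\cT\theta^{-1}=\wt R/\theta+G^*\wt QG$ is the Hessian of an LQ control problem. Thus, in this case of Corollary \ref{cor}, the game is solvable for all weights only when its mean field solves a control problem with a rescaled control weight.
\end{remark}

\section{Necessity---consequences of uniqueness}

This section proves Theorem \ref{uniq}. By Lemmas \ref{operator} and \ref{freeze}, it suffices to treat a frozen game. So the coefficients are now constant, $\kappa=0$, and $\F^0$ is the filtration of $W^0$. We assume (H1) and (H2).

\subsection{Admissible paths}

Fix a symmetric matrix $P$ which is either zero or positive definite, and put
$$\sigma_j(x,u)=\wt M_jx+\wt N_ju,\qquad h_l(x,u)=\wt C_lx+\wt D_lu.$$
A {\it path} is an $\F^0$-progressively measurable process $(x,u,y,z,q,\mu)$ on a stochastic interval, with $\mu\ges0$ scalar, such that
\begin{equation}\label{path}
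\left\{\begin{aligned}
\dd x&=(\wt Ax+\wt Bu)\dd s+\sum\nolimits_j\sigma_j\dd W^{0,j},\\
\dd y&=-\Big(A^\top y+\sum\nolimits_jM_j^\top z_j+\mu\sum\nolimits_lC_l^\top Ph_l+q\Big)\dd s+\sum\nolimits_jz_j\dd W^{0,j}.
\end{aligned}\right.
\end{equation}
We set $r=B^\top y+\sum_jN_j^\top z_j+\mu\sum_lD_l^\top Ph_l$. The path is {\it $\delta$-admissible} if, almost everywhere,
\begin{equation}\label{adm}
\ip{q}{x}\ges\delta|q|^2,\qquad-\ip{r}{u}\ges\delta(|u|^2+|r|^2),\qquad\mu\les1/\delta.
\end{equation}
It is {\it admissible} if this holds for some constant $\delta>0$. Multiplying $(x,u,y,z,q)$ by a nonzero number preserves $\delta$-admissibility. Multiplying $(y,z,q,\mu)$ by a positive number preserves admissibility.

Let $\pi_x$ be the orthogonal projection onto $x^\perp$. For an admissible path, define
\begin{equation}\label{weights}
\wt Q=\frac{qq^\top}{\ip{q}{x}},\qquad\wt R=\frac{rr^\top}{-\ip{r}{u}}+\pi_u,
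\end{equation}
with $\wt Q=0$ where $q=0$ and $\wt R=I$ where $u=0$. By \eqref{adm}, these matrices are bounded, $\wt Q\ges0$, and $\wt R$ is uniformly positive definite. They satisfy $\wt Qx=q$ and $\wt Ru=-r$.

For any square integrable path on $[0,\infty)$, It\^o's formula for $\ip{y}{G\Bu'}$ gives
\begin{equation}\label{dual}
r=G^*q+H^*(\mu Ph).
\end{equation}
We call an admissible path on $[0,\infty)$ a {\it null path} if $x_0=0$, $u\ne0$, $(u,y,z)$ is square integrable, and $\mu$ vanishes outside $[\tau,\tau+T]$ for some finite stopping time $\tau$ and some constant $T$.

\begin{lemma}\label{realize}\sl
If a null path exists, then $\cT$ is not injective for some weights and intensity. If $P=0$, the weights can be taken pure, with $\lambda\equiv1$.
\end{lemma}

\begin{proof}
Take $\wt Q,\wt R$ from \eqref{weights}. Suppose that $Q,R,\lambda$ are such that $\cP$ is multiplication by $\mu P$. Then \eqref{dual} gives $\cT u=\wt Ru+r=0$. For $P=0$ it is enough to take $Q=0$ and $R=\e I\les\wt R$.

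Let $P>0$. For $s<\tau$ put $\lambda=0$, $Q=0$ and $R=I$. For $s\ges\tau$ put $R=I$ and
$$p_s=\delta^{-1}e^{K(\tau+T-s)},\qquad P_s=p_sP,\qquad\lambda_s^2=\mu_s/p_s\les1,$$
$$\begin{aligned}
S&=B^\top P_s+\lambda^2\sum\nolimits_lD_l^\top P_sC_l+\sum\nolimits_jN_j^\top P_sM_j,\\
U&=I+\lambda^2\sum\nolimits_lD_l^\top P_sD_l+\sum\nolimits_jN_j^\top P_sN_j,\\
Q&=KP_s-A^\top P_s-P_sA-\lambda^2\sum\nolimits_lC_l^\top P_sC_l-\sum\nolimits_jM_j^\top P_sM_j+S^\top U^{-1}S.
\end{aligned}$$
Then $Q$ is bounded, and $Q\ges0$ for large $K$. For arbitrary $h\in L^2_{\F^0}$, apply It\^o's formula to $\ip{P_s\xi}{\xi}$ after $\tau$. The terms that pair $h$ with a centered process have mean zero. So the expression minimized in \eqref{T} equals
$$\E\Big[\int_0^\tau|v|^2\dd s+\ip{P_\tau\xi_\tau}{\xi_\tau}+\int_\tau^\infty\Big(\big|U^{1/2}(v+U^{-1}S\xi)\big|^2+\mu\sum\nolimits_l\ip{Ph_l}{h_l}\Big)\dd s\Big].$$
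Take $v=0$ before $\tau$ and $v=-U^{-1}S\xi$ afterwards. This control is centered, and the same computation on finite intervals shows that it is square integrable. It makes the first three terms vanish. Hence $\cP=\mu P$.
\end{proof}

{\it For the rest of Section 4 we assume that no null path exists for the chosen $P$.} Lemmas \ref{finish} and \ref{start} and the constructions between them do not use this assumption.

Our constructions are guided by $\chi=\ip{x}{y}$. By \eqref{path},
\begin{equation}\label{chi}
\dd\chi=\big(g-\ip{q}{x}\big)\dd s+\sum\nolimits_j\gamma_j\dd W^{0,j},\qquad\gamma_j=\ip{z_j}{x}+\ip{y}{\sigma_j},
\end{equation}
where
$$g=\ip{y}{\bar Ax+\wt Bu}+\sum\nolimits_j\ip{z_j}{\bar M_jx+\wt N_ju}-\mu\sum\nolimits_l\ip{PC_lx}{h_l}.$$

A Borel set $\cK\subset\R^n\times\R^n$ is {\it completable} if there is $\delta>0$ with the following property. For every finite stopping time $\tau$ and every $\mathcal F^0_\tau$-measurable initial value $(x_\tau,y_\tau)\in\cK$, there is a $\delta$-admissible path on $[\tau,\infty)$ such that $(u,y,z,q,\mu)=0$ after $\tau+1/\delta$ and
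$$\E\Big[\int_\tau^\infty(|u|^2+|y|^2+|z|^2)\dd s\Bigm|\mathcal F^0_\tau\Big]\les1/\delta.$$
Finite unions of completable sets are completable. When a construction starts at $\tau$, we write $t=s-\tau$ and $w=W^0_s-W^0_\tau$.

\begin{lemma}\label{finish}\sl
Every compact subset of $\{\ip{x}{y}>0\}$ is completable.
\end{lemma}

\begin{proof}
The matrix $\Pi=y_\tau y_\tau^\top/\ip{x_\tau}{y_\tau}+\pi_{x_\tau}$ is bounded and uniformly positive definite, and $\Pi x_\tau=y_\tau$. For $t\les t_0$ set
$$y=(1-t/t_0)\Pi x,\qquad z_j=(1-t/t_0)\Pi\sigma_j,\qquad\mu=0,\qquad u=-\e r.$$
For small $\e$, the last equation defines $u$ as a linear function of $x$, bounded independently of $t_0$. The process $q$ determined by \eqref{path} is $t_0^{-1}\Pi x+O(|x|)$. So \eqref{adm} holds if $t_0$ is small. After $t_0$ take $(u,y,z,q,\mu)=0$.
\end{proof}

We also need a nonlinear version of this construction. Let $\psi(t,x,w)$ be smooth near a compact set on which $x\ne0$. We {\it follow $\psi$} by prescribing $y=\psi(t,x,w)$ until $(t,x,w)$ leaves this set. It\^o's formula then determines $z_j=\psi_x\sigma_j+\psi_{w_j}$, and \eqref{path} determines $q$. We use two kinds of control.
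\begin{itemize}
\item An {\it active} control is a constant pair $(u,\mu)$ for which $\ip{r}{u}$ stays below a negative constant.
\item The {\it idle} control is $\mu=0$, $u=-\e r$. Since $r$ is affine in $u$, for small $\e$ this defines a feedback $u=O(\e)$ that is Lipschitz in $x$.
\end{itemize}
In both cases all the processes are bounded. So the path is admissible as soon as $\ip{q}{x}$ stays above a positive constant, and this can be checked from \eqref{chi}.

The initial value need not lie on the graph of $\psi$. Suppose that $\Delta=y_\tau-\psi(0,x_\tau,0)$ is bounded and that $\ip{\Delta}{x_\tau}\ges\eta>0$. For $t\les t_0$, use the idle control and follow
\begin{equation}\label{reset}
\psi+(1-t/t_0)\Big(\pi_x\Delta+\ip{\Delta}{x_\tau}\frac{x}{|x|^2}\Big).
\end{equation}
This field starts at $y_\tau$ and equals $\psi$ at $t_0$. Its derivatives in $(x,w)$ are bounded independently of $t_0$, and it adds $(1-t/t_0)\ip{\Delta}{x_\tau}\ges0$ to $\chi$. By \eqref{chi}, $\ip{q}{x}\ges\eta/t_0-K$. This piece is therefore admissible for small $t_0$. We call it a {\it reset}.

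The next lemma takes a path away from $x_0=0$.

\begin{lemma}\label{start}\sl
Let $\mathcal Y$ be a minimal nonzero $A^\top$-invariant subspace. Let $y_0\in\mathcal Y$ and $R_0>0$ satisfy $\wt BR_0^{-1}B^\top y_0\ne0$. Consider the admissible path
$$x_0=0,\qquad y_s=e^{-sA^\top}y_0,\qquad u=-R_0^{-1}B^\top y,\qquad(z,q,\mu)=0,$$
and let $\tau=\inf\{s:|x_s|\ges\eta|y_s|\}$. If $\eta>0$ is small, then $\tau$ is finite. If moreover $(x_\tau,y_\tau)/|y_\tau|$ takes values in a completable set, then a null path exists.
\end{lemma}

\begin{proof}
Let $p(\eta)$ be the supremum of $\mathbb P(\tau>1)$ over the initial values $(x,y)$ with $y\in\mathcal Y$, $|y|=1$ and $|x|\les\eta$. We claim that $p(\eta)\to0$ as $\eta\to0$.

Otherwise, by compactness and linear dependence on the initial value, there is an initial value $(0,y)$, $y\in\mathcal Y\setminus\{0\}$, for which $x\equiv0$ on $[0,1]$ with positive probability. The drift of $x$ vanishes on this event, so $\wt BR_0^{-1}B^\top e^{-sA^\top}y=0$ on $[0,1]$. The vectors $e^{-sA^\top}y$ span $\mathcal Y$ by minimality. This contradicts the choice of $y_0$.

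By homogeneity and the Markov property, $\mathbb P(\tau>i)\les p(\eta)^i$. Since $y$ grows at most exponentially, $\E[(1+\tau)\sup_{s\les\tau}|y_s|^2]<\infty$ for small $\eta$. Complete the path from the normalized value at $\tau$, and multiply the completion by $|y_\tau|$. The result is a null path.
\end{proof}

\subsection{Free states and a test inequality}

A point $x\ne0$ is {\it free} if $(x,0)$ has a completable neighborhood. Let $\cZ$ be the set of nonzero points that are not free. It is closed in $\R^n\setminus\{0\}$ and invariant under multiplication by nonzero numbers. By scaling in $y$ and by Lemma \ref{finish},
\begin{equation}\label{target}
\text{every compact subset of }\{(x,y):x\text{ is free, or }\ip{x}{y}>0\}\text{ is completable.}
\end{equation}
A {\it test function at $x\in\cZ$} is a smooth function $\phi$ near $x$ with $\phi(x)=0$ and $\phi\ges0$ on $\cZ$ near $x$. Let $\cL^u$ be the generator of the first equation of \eqref{path} for a constant control $u$.

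\begin{lemma}\label{test}\sl
Let $\phi$ be a test function at $x^*\in\cZ$. Let the vectors $u,y,z_j$ and the number $\mu\ges0$ satisfy, at $x^*$,
$$\ip{x^*}{y}=0,\qquad\gamma_j=\ip{\nabla\phi}{\sigma_j}\quad\text{for all }j.$$
If $\ip{r}{u}<0$, or if $(u,\mu)=0$, then $g\les\cL^u\phi(x^*)$.
\end{lemma}

\begin{proof}
Suppose that $g>\cL^u\phi(x^*)$. Put $\varrho=t+|x-x^*|^2+|w|^2$. On $\{\varrho\les\rho\}$ define
$$\Psi=\phi(x)+\e_1(\varrho-\rho/2),\qquad\psi=\pi_x\Big(y+\sum\nolimits_j\zeta_jw_j\Big)+\Psi\frac{x}{|x|^2}.$$
Then $\ip{x}{\psi}=\Psi$. For $\rho=0$, the value of $\psi$ at $(0,x^*,0)$ is $y$. By the assumption on $\gamma_j$, the vector $\psi_x\sigma_j+\psi_{w_j}$ at this point has the same inner product with $x^*$ as $z_j$. We choose $\zeta_j\perp x^*$ so that it equals $z_j$.

Follow $\psi$ with the constant control $(u,\mu)$ in the first case, and with the idle control in the second. Choose $\e_1$ small, then $\rho$ small, and then the parameter of the idle control small. By continuity and \eqref{chi}, $\ip{q}{x}$ stays above a positive constant on $\{\varrho\les\rho\}$, and in the first case the control is active.

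If $(x_\tau,y_\tau)$ is close to $(x^*,0)$, then $\ip{x_\tau}{y_\tau}-\Psi(0,x_\tau,0)\ges\e_1\rho/4$. We can therefore begin with a reset and then follow $\psi$, stopping when $\varrho=\rho$. This takes at most time $\rho$. At the stopping time $(x,y)$ is bounded and $\chi\ges\phi(x)+\e_1\rho/2$, even if the reset is unfinished. Since $\phi\ges0$ on $\cZ$, the terminal values lie in a compact subset of the set in \eqref{target}. Thus $x^*$ is free, a contradiction.
\end{proof}

For $x\ne0$ define the subspace and the linear form
$$\cE(x,u)=\{(y,z):\ip{x}{y}=0,\ \gamma_j=0\text{ for all }j\},\qquad f_u(y,z)=\ip{y}{Bu}+\sum\nolimits_j\ip{z_j}{N_ju}.$$
We call $(x,u)$ {\it regular} if $f_u$ does not vanish identically on $\cE(x,u)$. Regularity fails exactly when there are numbers $\nu_j$ with $N_ju=\nu_jx$ and $Bu-\sum_j\nu_j\sigma_j\in\R x$. For fixed $x$, these are polynomial conditions on $u$. So either the regular $u$ are dense, or there is none.

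In the latter case we call $x$ {\it exceptional}. The $\nu_j$ are then linear in $u$, and separating degrees gives
\begin{equation}\label{exc}
N_ju=\nu_j(u)x,\qquad Bu-\sum\nolimits_j\nu_j(u)\wt M_jx\in\R x,\qquad\sum\nolimits_j\nu_j(u)\wt N_ju\in\R x.
\end{equation}
Thus $\R x$ is the range of a nonzero $N_j$ or, if all $N_j$ vanish, the range of $B$. There is therefore at most one line of exceptional points. We denote it by $\ell$, and put $\ell=\{0\}$ if there is none.

\begin{corollary}\label{tangent}\sl
Let $\phi$ be a test function at $x\in\cZ$. If $u=0$ or $x\notin\ell$, then $\ip{\nabla\phi(x)}{\sigma_j(x,u)}=0$ for all $j$, and $\cL^u\phi(x)\ges0$.
\end{corollary}

\begin{proof}
By continuity we may assume that $u=0$ or that $(x,u)$ is regular. Then some $(y,z)$ satisfies the hypotheses of Lemma \ref{test} with $\mu=0$. The function $\phi-K\phi^2$ is also a test function, with the same gradient. Hence $g\les\cL^u\phi-K\sum_j\ip{\nabla\phi}{\sigma_j}^2$ for every $K$, which gives the first claim. The conditions on $(y,z)$ are now invariant under positive scaling. Letting $(y,z)\to0$ gives the second.
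\end{proof}

\subsection{Absence of free states}

\begin{proposition}\label{nofree}\sl
We have $\cZ=\R^n\setminus\{0\}$. Moreover, there are numbers $c_0,c_j$ such that
\begin{equation}\label{conf}
\bar M_j=c_jI,\qquad\bar A=c_0I+\sum\nolimits_jc_j\wt M_j.
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. $\cZ$ is not empty.} Take a minimal nonzero $A^\top$-invariant subspace $\mathcal Y$. By controllability, $B^\top y_0\ne0$ for some $y_0\in\mathcal Y$. As $R_0>0$ varies, $R_0^{-1}B^\top y_0$ fills an open half-space. Since $\wt B\ne0$, we can choose $R_0$ as in Lemma \ref{start}. If every nonzero point were free, that lemma and \eqref{target} would give a null path.

\smallskip
{\it Step 2. Every nonempty relatively open subset of $\cZ$ spans $\R^n$.} First suppose that such a subset lies in $\ell$, and let $x$ be one of its points. The linear forms that vanish on $\ell$ are test functions at $x$. Corollary \ref{tangent} with $u=0$ gives $\wt Ax\in\ell$ and $\wt M_jx\in\ell$. By \eqref{exc}, the range of $B$ lies in $\ell$. Lemma \ref{test} with $\phi=0$, $(u,z,\mu)=0$ and any $y\perp x$ gives $\bar Ax\in\ell$. So $\ell$ is $A$-invariant, contrary to (H2).

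We may therefore shrink the subset so that it avoids $\ell$. Let $\mathcal V$ be its span. The linear forms that vanish on $\mathcal V$ are test functions at each of its points $x$. Hence $\wt Ax+\wt Bu\in\mathcal V$ for all $u$, and $\mathcal V=\R^n$ by (H2).

\smallskip
{\it Step 3. Proof of \eqref{conf}.} By Steps 1 and 2, $\cZ$ is not contained in a finite union of proper subspaces. So a matrix that has every $x\in\cZ$ as an eigenvector is scalar. Lemma \ref{test} with $\phi=0$ and $(u,\mu)=0$ shows that the linear form $g$ vanishes on $\cE(x,0)$ for $x\in\cZ$. Taking $y=0$ gives $\bar M_jx\in\R x$, so $\bar M_j=c_jI$. On $\cE(x,0)$ we then have $g=\ip{y}{(\bar A-\sum_jc_j\wt M_j)x}$, with $y\perp x$ arbitrary. This proves \eqref{conf}.

For later use, note that \eqref{conf} gives, for all arguments,
\begin{equation}\label{g}
g=c_0\chi+\sum\nolimits_jc_j\gamma_j+\wt f_u(y,z)-\mu\sum\nolimits_l\ip{PC_lx}{h_l},
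\end{equation}
where
$$\wt f_u(y,z)=\Big\langle y,\Big(\wt B-\sum\nolimits_jc_j\wt N_j\Big)u\Big\rangle+\sum\nolimits_j\ip{z_j}{\wt N_ju}.$$
Lemma \ref{test} with $\phi=0$ and $\mu=0$, applied to $\pm(y,z)$, now yields
\begin{equation}\label{sign}
f_u\,\wt f_u\ges0\quad\text{on }\cE(x,u),\qquad x\in\cZ,\ u\in\R^m.
\end{equation}

{\it Step 4. The case $n\ges3$.} We use the Bony--Brezis theorem \cite{Bony,Redheffer} in the following form. Let $Z$ be relatively closed in an open set $O$, and let $\beta$ be a locally Lipschitz vector field. Suppose that $\ip{\nabla\phi(x)}{\beta(x)}\ges0$ whenever a smooth $\phi$, restricted to $Z$, has a local minimum at $x$. Then forward integral curves of $\beta$ that start in $Z$ stay in $Z$ as long as they stay in $O$.

Let $x\in\cZ$, and assume $u=0$ or $x\notin\ell$. By Corollary \ref{tangent}, the flows of all linear combinations of the fields $\sigma_j(\cdot,u)$ preserve $\cZ$ near $x$. Viewing vector fields as derivations, write
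$$\cL^u=\frac12\sum\nolimits_j\sigma_j^2+\beta_u,\qquad\beta_u(x)=\wt Ax+\wt Bu-\frac12\sum\nolimits_j\wt M_j\sigma_j(x,u).$$
We claim that $\ip{\nabla\phi(x)}{\beta_u(x)}\ges0$ for every test function $\phi$ at $x$.

After an orthogonal change in the index $j$, the vectors $\sigma_1(x,u),\dots,\sigma_i(x,u)$ are independent and the others vanish. Points near $x$ can be written uniquely as $\exp(\sum_{j\les i}t_j\sigma_j)(x')$, with $x'$ in a fixed complementary affine subspace through $x$. Let $\phi'$ take the value $\phi(x')$ at such a point. Then $\phi'$ is a test function with $\nabla\phi'(x)=\nabla\phi(x)$. It is constant along the integral curve of each $\sigma_j$ through $x$, so $\sigma_j^2\phi'(x)=0$. The claim follows from $\cL^u\phi'(x)\ges0$.

Put $\overline\cZ=\cZ\cup\{0\}$ and $\widehat A=\wt A-\frac12\sum_j\wt M_j^2$. Taking $u=0$, we see that $e^{t\wt M_j}$ and $e^{t\widehat A}$ preserve $\overline\cZ$ for $t\ges0$. Consider the subspace
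$$\mathcal V=\{v:\overline\cZ+\R v=\overline\cZ\}.$$
Since $x+Fv=\lim_{t\downarrow0}[e^{tF}(x+v/t)-v/t]$ for every matrix $F$, this subspace is invariant under $\wt M_j$ and $\widehat A$. Hence it is invariant under $\wt A$.

Now let $v$ lie in the range of some $\wt N_j$, or of $\wt B-\frac12\sum_j\wt M_j\wt N_j$. Since $\sigma_j$ and $\beta_u$ are affine in $u$, we have $\ip{\nabla\phi(x)}{v}=0$ for all test functions at points $x\notin\ell$. If $x\in\cZ\setminus(\ell+\R v)$, the line $x+\R v$ misses $\ell$, and so it lies in $\cZ$. Such points are dense in $\overline\cZ$ by Step 2, because $n\ges3$. Thus $v\in\mathcal V$. It follows that $\mathcal V$ contains the range of $\wt B$. By (H2), $\mathcal V=\R^n$, and so $\overline\cZ=\R^n$.

\smallskip
{\it Step 5. The case $n=2$.} Suppose that some point is free. In the projective line, $\cZ$ is closed and nonempty, and by Step 2 it has no isolated point. So a maximal arc of free directions has two distinct endpoints. Take them as a basis $e_1,e_2$, with signs such that $\cZ\subset\{x_1x_2\ges0\}$. Use the dual basis for $y$ and $z$.

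Then $x_2$ is a test function at $e_1$, and $x_1$ is one at $e_2$. By Corollary \ref{tangent}, the matrices $\wt M_j$ are diagonal and $\wt A_{12},\wt A_{21}\ges0$. By the same corollary, if $e_i\notin\ell$, the ranges of $\wt B$ and $\wt N_j$ lie in $\R e_i$. Since $\wt B\ne0$, exactly one of the two vectors is exceptional, say $e_1$. Together with \eqref{exc}, this gives linear forms $b,\wt b,\nu_j,\wt\nu_j$ such that
$$Bu=b(u)e_1,\quad N_ju=\nu_j(u)e_1,\quad\wt Bu=\wt b(u)e_2,\quad\wt N_ju=\wt\nu_j(u)e_2,\quad\sum\nolimits_j\nu_j(u)\wt\nu_j(u)=0.$$

Choose $x\in\cZ$ with $x_1,x_2>0$, and $u^*$ with $b(u^*)<0$ and $\wt b(u^*)\ne0$. Neither $f_{u^*}$ nor $\wt f_{u^*}$ vanishes identically on $\cE(x,u^*)$. By \eqref{sign}, $\wt f_{u^*}=\vartheta f_{u^*}$ on this space, with $\vartheta>0$. Let $p=(x_2,-x_1)$. Taking $y=0$ and $z_j\in\R p$ gives $-x_1\wt\nu_j(u^*)=\vartheta x_2\nu_j(u^*)$. By the last identity of the display, all $\nu_j(u^*)$ and $\wt\nu_j(u^*)$ vanish. Taking $y=p$ then gives $-x_1\wt b(u^*)=\vartheta x_2b(u^*)$, so $\wt b(u^*)>0$.

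By \eqref{conf}, $A$ and $\wt A$ have the same off-diagonal entries, and by (H2) both entries are nonzero. By the Perron--Frobenius theorem, $A^\top$ has an eigenvector $y_0$ with positive coordinates. Since $\ip{B^\top y_0}{u^*}<0$, there is $R_0>0$ with $R_0u^*=-B^\top y_0$. Apply Lemma \ref{start} with $\mathcal Y=\R y_0$. Its control is a positive multiple of $u^*$ at all times.

Dividing each coordinate of $x$ by the stochastic exponential of its diagonal noise turns the state equation into an ODE with nonnegative off-diagonal coefficients and nonnegative input. So $x$ stays in the closed positive quadrant. Therefore $(x_\tau,y_\tau)/|y_\tau|$ lies in a compact subset of $\{\ip{x}{y}>0\}$. Lemmas \ref{finish} and \ref{start} give a null path, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{uniq}]
By Lemma \ref{realize}, the first hypothesis excludes null paths for $P=0$. So \eqref{conf} holds, and \eqref{sign} holds for every $x\ne0$.

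Fix $u$. In \eqref{sign} take $y=0$, a single nonzero $z_j$, and $x\perp z_j$. This gives $\ip{z_j}{N_ju}\ip{z_j}{\wt N_ju}\ges0$ for all $z_j$. Hence $N_ju$ and $\wt N_ju$ lie on a common line $\ell_j$.

For a dense set of $y$, there is $x\perp y$ outside all the lines $\ell_j$. Given any $z$, we can add to each $z_j$ a vector orthogonal to $\ell_j$ so that $(y,z)\in\cE(x,u)$. This changes neither $f_u$ nor $\wt f_u$. Therefore $f_u\wt f_u\ges0$ for all $(u,y,z)$. Lemma \ref{linalg}, applied to the stacked matrices, gives $\wt f_u=\theta f_u$ with a constant $\theta\ges0$. Since $\wt B\ne0$, we have $\theta>0$. This proves (R1)$'$.

Under the second hypothesis, Proposition \ref{nofree} applies for every $P>0$. Let $(x,u)$ be regular and $\mu=1$. Choose $(y,z)\in\cE(x,u)$ with $f_u=-\sum_l\ip{PD_lu}{h_l}-\e$, so that $\ip{r}{u}=-\e<0$. Lemma \ref{test} with $\phi=0$ and \eqref{g} give
$$\sum\nolimits_l\ip{P(C_lx+\theta D_lu)}{\wt C_lx+\wt D_lu}\ges-\theta\e.$$
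Let $\e\to0$ and $P\to pp^\top$. Since regular pairs are dense, (R2) follows.
\end{proof}

\section{Necessity---the effect of the infinite horizon}

It remains to eliminate $c_0$ and $c$. This cannot be done with uniqueness alone.

\begin{remark}\sl
Consider a single regime with $C=D=0$, and assume (R1)$'$ with $c=0$. Put $\rho_s=e^{-c_0s}$ and $x=\wt G\Bu$. Then $\rho x=G(\theta\rho\Bu)$, so for $c_0\ges0$,
$$\ip{\cT\Bu}{\theta\rho\Bu}=\ip{\theta\rho\wt R\Bu}{\Bu}+\ip{\rho\wt Qx}{x}.$$
Thus there is at most one equilibrium, for all weights. On a finite horizon $\rho$ is bounded above and below, and the same identity gives existence and uniqueness for every $c_0\in\R$.
\end{remark}

\begin{proposition}\label{long}\sl
Consider a frozen game that satisfies {\bf(H1)}, {\bf(H2)} and {\bf(R1)$'$}, with $(c_0,c)\ne0$. Then $\cT$ is not invertible for some pure weights.
\end{proposition}

For pure weights, $\cT=\wt R+G^*\wt Q\wt G$. Passing to the adjoint exchanges the two systems. When $c=0$, this replaces $(c_0,\theta)$ by $(-c_0,1/\theta)$. We may therefore assume that $c\ne0$ or $c_0>0$.

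We use paths with $P=0$ and $\mu=0$. By \eqref{chi} and \eqref{g},
\begin{equation}\label{chi2}
\dd\chi=\big(c_0\chi+\ip{c}{\gamma}+\theta\ip{r}{u}-\ip{q}{x}\big)\dd s+\ip{\gamma}{\mathrm dW^0}.
\end{equation}
Choose $K_0\ges0$ and $0<\omega<c_0+K_0|c|^2$, and put
$$\Psi(t,w)=\exp\big(\omega t+K_0\ip{c}{w}-\tfrac12K_0^2|c|^2t\big).$$
The construction repeats a cycle of two stages. In the first, $\chi$ grows in mean while the control is idle. In the second, a short strong control makes the state large at a small loss in $\chi$.

\begin{lemma}\label{cycle}\sl
There are $L\ges2$ and $\delta>0$ with the following property. Let
$$\cK=\{(x,y):|x|=1,\ \ip{x}{y}=2,\ |y|\les L\}.$$
From any finite stopping time $\tau$ and any initial value in $\cK$, there is a $\delta$-admissible path on an interval $[\tau,\tau']$. Its size and its duration are bounded by constants, and its terminal value lies in a fixed compact subset of $\{\ip{x}{y}>0\}$. Moreover, there is an event $\Omega'\in\mathcal F^0_{\tau'}$ on which $\tau'\ges\tau+1$ and $(x_{\tau'},y_{\tau'})/|x_{\tau'}|\in\cK$, and
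$$\E\big[|x_{\tau'}|^2\mathbf 1_{\Omega'}\bigm|\mathcal F^0_\tau\big]\ges2.$$
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal F^0_\tau$. We give the construction for $x_\tau$ in a neighborhood of a unit vector $x^*$, and cover the sphere by finitely many such neighborhoods. The number $L$ affects only the length of the initial reset and the parameter of the idle control, and these are chosen last.

\smallskip
{\it Step 1. Choice of a control direction.} If $N=(N_j)\ne0$, choose $u^*$ with $Nu^*\ne0$ and put $\ell^*=\{0\}$. If $N=0$, choose $u^*$ with $Bu^*\ne0$ and put $\ell^*=\R Bu^*$. When $N=0$ and $B$ has rank at least two, we also require $x^*\notin\ell^*$. When $N=0$ and $B$ has rank one, $\ell^*$ is not $\wt A$-invariant, by (H2).

Let $x^\circ$ be the uncontrolled state started at $x^*$. It never vanishes, and almost surely it does not stay in $\ell^*$ on any time interval. Indeed, staying there forces $\ell^*$ to be invariant under $\wt A$ and all $\wt M_j$. In that case $x^*\notin\ell^*$, and an invertible linear flow cannot enter an invariant subspace.

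Let $\underline\Psi=\min_{[T,T+1]}\Psi$. Its mean is a positive constant times $e^{\omega T}$, while $\E\sup|x^\circ|^2<\infty$ by \eqref{apriori}. So we can fix $T\ges1$ such that
$$\E\Big[\underline\Psi\,;\ \underline\Psi>2\max_{[T,T+1]}|x^\circ|^2\Big]\ges\E\underline\Psi-2\E\sup|x^\circ|^2>9.$$
For a continuous process $x$, let $\Omega_\eta(x)$ be the event on which
$$\eta<|x|<\frac1\eta\ \text{ and }\ |w|<\frac1\eta\ \text{ on }[0,T+1],\qquad
\underline\Psi>2\max_{[T,T+1]}|x|^2,\qquad\max_{[T,T+1]}\operatorname{dist}(x,\ell^*)>\eta.$$
Fix $\eta>0$ with $\E[\underline\Psi;\Omega_\eta(x^\circ)]>9$. The inequalities are strict. Hence $\E[\underline\Psi;\Omega_\eta(x)]\ges8$ whenever $\E\max_{[0,T+1]}|x-x^\circ|^2$ is small enough.

\smallskip
{\it Step 2. The first stage.} Take a smooth field $\psi_0$ on $\R^n\setminus\{0\}$ with $\ip{x}{\psi_0(x)}=1$, such that $\psi_0(x)\perp\ell^*$ when $\operatorname{dist}(x,\ell^*)\ges\eta$. It exists by a partition of unity. Put
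$$\psi=\Psi(t,w)\psi_0(x)-\e_1\pi_xBu^*,$$
where $\e_1\in(0,1]$ is chosen in Step 3. Initially $\chi=2>\Psi=1$. So we can make a reset of length less than one, and then follow $\psi$ with the idle control. After the reset $\chi=\Psi$, and \eqref{chi2} gives
$$\ip{q}{x}=(c_0+K_0|c|^2-\omega)\Psi+O(\e).$$

Declare {\it success} at the first $t\in[T,T+1]$ with $\operatorname{dist}(x,\ell^*)\ges\eta$ and $\chi\ges2|x|^2$. End the cycle without success if, before that, $|x|$ reaches $\eta$ or $1/\eta$, or $|w|$ reaches $1/\eta$, or $t$ reaches $T+1$. This stage is admissible for small $\e$. The state, continued with zero control, is close to $x^\circ$ when $|x_\tau-x^*|$ and $\e$ are small. By Step 1,
\begin{equation}\label{eight}
\E[\chi\,;\text{ success}]\ges8.
\end{equation}
The values $(x^1,y^1)$ at success are bounded independently of $L$ and $\e_1$, and $\chi^1=\ip{x^1}{y^1}\ges2\eta^2$. If $N=0$, then $\ip{y^1}{Bu^*}=-\e_1|\pi_{x^1}Bu^*|^2$, and $|\pi_{x^1}Bu^*|$ is bounded away from zero.

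\smallskip
{\it Step 3. The second stage.} After a success, solve \eqref{path} forward with
$$u=\Lambda u^*,\qquad q=x,\qquad z_j=-K_1N_ju^*.$$
Stop as soon as $\chi=2|x|^2$, or $|x|=\eta_1$, or $|y-y^1|=\eta_2$, or one unit of time has passed. Here $\eta_1<\eta$ and $\eta_2\les1$. Until then $|x|\les|y|/2$, so $x$ and $y$ are bounded.

If $N\ne0$, fix $K_1$ so large that $\ip{r}{u^*}\les-1$. If $N=0$, take $\eta_2$ so small, depending on $\e_1$, that $-K\e_1\les\ip{r}{u^*}\les-\e_1/K$. In both cases the stage is admissible. Let $S$ be its duration and $\chi^2$ the final value of $\chi$. Until the last paragraph of the proof, expectations are conditional on the start of this stage.

If $N\ne0$, the drift of $|x|^2$ is at least $\Lambda^2\theta^2|Nu^*|^2-K\Lambda$. So $\E S\les K\Lambda^{-2}$ for large $\Lambda$, while the drift of $\chi$ is at least $-K\Lambda$. If $N=0$, the drift of $\ip{x}{Bu^*}$ is at least $\Lambda\theta|Bu^*|^2-K$. So $\E S\les K\Lambda^{-1}$, while the drift of $\chi$ is at least $-K(1+\e_1\Lambda)$. In both cases
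$$\E\chi^2\ges\chi^1-K(\e_1+\Lambda^{-1}).$$
The coefficients of $y$ are bounded independently of $\Lambda$. So the probability of stopping for the third or the fourth reason tends to zero as $\Lambda\to\infty$. If we stop for the second reason, then $\chi^2\les K\eta_1$. Choose $\e_1$ and $\eta_1$ small, then $\eta_2$, and then $\Lambda$ large. We obtain
$$\E\big[\chi^2\,;\text{ the stage ends with }\chi=2|x|^2\big]\ges\chi^1/2.$$

Let $\Omega'$ be the event that the first stage succeeds and the second ends with $\chi=2|x|^2$. By \eqref{eight}, $\E[|x_{\tau'}|^2;\Omega']\ges2$. On $\Omega'$, the ratio $|y_{\tau'}|/|x_{\tau'}|$ is at most $K/\eta_1$, a bound that does not depend on $L$. Take $L\ges2$ above this bound for each of the finitely many neighborhoods. Finally, at every possible end of the cycle, $(x,y)$ is bounded and $\chi$ is above a positive constant.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{long}]
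Start from $|x_0|=1$ and $y_0=2x_0$, with $\tau_0=0$ and $\Omega_0=\Omega$. On $\Omega_i$, run the cycle of Lemma \ref{cycle} from $\tau_i$, scaled by $|x_{\tau_i}|$, and call its end $\tau_{i+1}$. Choose a subevent $\Omega_{i+1}$ of its event $\Omega'$. On $\Omega_i\setminus\Omega_{i+1}$, complete the path by Lemma \ref{finish}, with the same scaling.

Put $m_i=\E[|x_{\tau_i}|^2;\Omega_i]$. We can give $m_{i+1}$ any value in $(0,2m_i]$, by intersecting $\Omega'$ with an event $\{W^{0,1}_1\les a\}$, $a\in(-\infty,\infty]$. We choose the sequence
$$(m_i)_{i\ges0}=(1,2,\ 1,2,4,\ 1,2,4,8,\ 1,\dots).$$
Since $\tau_i\ges i$ on $\Omega_i$, this defines a path on $[0,\infty)$. It is admissible with a single constant $\delta$. Take $\wt Q,\wt R$ from \eqref{weights}, together with $Q=0$ and $R=\e I\les\wt R$. These weights are pure.

Let $i$ be an index with $m_i=1$. On $\Omega_i$, change the path after $\tau_i$ by setting $u=0$, $z=0$ and $y_s=e^{-(s-\tau_i)}y_{\tau_i}$. Let $x^i,u^i,q^i,r^i$ be the resulting processes. The new path is square integrable. The processes $\wt Qx^i-q^i$ and $\wt Ru^i+r^i$ vanish except on $\Omega_i$ after $\tau_i$. By \eqref{apriori} and $|y_{\tau_i}|\les L|x_{\tau_i}|$, their norms are bounded independently of $i$. Let $x^\circ$ be the uncontrolled state started at $x_0$. By \eqref{dual},
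$$\cT u^i=(\wt Ru^i+r^i)+G^*(\wt Qx^i-q^i)-G^*\wt Qx^\circ,$$
so $\cT u^i$ is bounded. On the other hand, \eqref{apriori} gives
$$\max_{i'\les i}m_{i'}\les\E\sup_s|x^i_s|^2\les K(1+\|u^i\|^2),$$
so $\|u^i\|\to\infty$. Hence $\cT$ is not invertible.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Proposition \ref{suff} and Lemma \ref{operator} show that (iii) implies (i). Clearly (i) implies (ii).

Assume (ii), and fix an initial regime, weights and an intensity. For $t\in[0,1]$, let $\mathbb T_t$ be the operator from the proof of Lemma \ref{operator} for the weights $(tQ,t\bar Q,R,\bar R)$. It depends continuously on $t$ in norm, and it is onto for every $t$. It is therefore semi-Fredholm, with index $\dim\ker\mathbb T_t$, possibly infinite. The index of a semi-Fredholm operator is constant under small perturbations \cite[Theorem IV.5.17]{Kato}. Since $\mathbb T_0$ is invertible, $\mathbb T_1$ is injective. This proves (i).

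Assume (i). Theorem \ref{uniq} gives (R1)$'$ and (R2). Proposition \ref{long} and Lemma \ref{freeze} give $c_0=0$ and $c=0$ in every regime. This proves (iii).

Finally, suppose that equilibria exist for $\lambda\equiv1$ and all initial regimes, pure weights and data. The segment used above stays within the pure weights, so $\cT$ is invertible for all of them. The first part of Theorem \ref{uniq}, Proposition \ref{long} and Lemma \ref{freeze} then give (R1).
\end{proof}

We end with some comments on the scope of the results. The weights that we construct are random and depend on time, as the model of \cite{WX} permits. In simple cases constant weights suffice. Take one regime, $\kappa=0$ and additive noises. Suppose that $x=\wt A^{-1}\wt Bu^*$ and $x'=A^{-1}Bu^*$ are linearly independent for some $u^*$. Choose $Q>0$ with $\ip{Qx}{x'}<0$, then $R>0$ with $Ru^*=-B^\top(A^\top)^{-1}Qx$, and put $\bar Q=\bar R=0$. Then $\cT(u^*\mathbf 1_{[0,T]})$ stays bounded as $T\to\infty$, so $\cT$ is not invertible. This applies to $A=-\operatorname{diag}(1,2)$, $B=I$, $\bar B=0$ and $\bar A=c_0I$, for every small $c_0\ne0$.

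We have not classified the dynamics that are solvable for all constant weights. The necessity of (R2) was proved with a variable intensity, and we do not claim it for $\lambda\equiv1$ alone. Scalar states, and dynamics that are unstable or uncontrollable, also remain outside the classification.

\end{document}
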